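\documentclass[12pt]{amsart}
\usepackage{fullpage,amsthm,amsmath,amssymb,xcolor,enumitem,mdframed}
\usepackage{lmodern,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\definecolor{defblue}{rgb}{0.1,0.1,0.7}
\newcommand{\defi}[1]{\textcolor{defblue}{\emph{#1}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cin}{\mathrm{in}}
\newcommand{\cout}{\mathrm{out}}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\side}{\mathrm{side}}
\newcommand{\wrong}{\mathrm{wrong}}

\newenvironment{algo}[1]%
{\refstepcounter{theorem}\noindent\textbf{Algorithm \thetheorem} \emph{(#1)}.}{\vspace{1mm}}
\surroundwithmdframed[linewidth=1pt,skipabove=3mm,innertopmargin=3mm]{algo}

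\title{Set Selection with Uncertain Weights: The Tradeoff between Rounds and Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We want to select a minimum-weight set from a family over $n$ elements, where each weight is known only up to an interval until it is queried.
D\"urr, Merino, Soto, and Verschae studied this problem with one round of queries and asked what happens with several.
We determine the tradeoff between the number $r$ of rounds and the competitive ratio in terms of the largest Hamming length $L$ of an edge of the underlying $0/1$ polytope.
For every $L$ above an absolute constant, the optimal ratio is $\max\{L,\,n\exp(-\Theta(r/L))\}$, up to a factor polynomial in $L$ and $\log n$ in the second term.

For the upper bound, we give one algorithm for all set selection problems.
It makes at most $L\cdot\OPT$ queries in at most $\lceil L\ln(\OPT+1)\rceil+L$ rounds, where $\OPT$ is the number of queries needed in hindsight.
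For the lower bound, we construct polytopes whose edges have length at most $L$, but whose optimum depends on a chain of $\Omega(L\log n)$ pointers.

Adaptivity therefore has an all-or-nothing behavior.
For $L=n^{o(1)}$, about $L\ln n$ rounds give the ratio of full adaptivity, while with $o(L\log n)$ rounds even randomized algorithms have ratio $n^{1-o(1)}$, essentially that of querying everything.
\end{abstract}

\maketitle

\section{Introduction}

We study how many rounds of queries it takes to solve a combinatorial optimization problem with uncertain weights.
An instance of \defi{set selection} has a ground set $E$ of size $n$ and a non-empty family $\cF\subseteq 2^E$ of \defi{feasible sets}.
Each $e\in E$ comes with an \defi{uncertainty interval} $I_e$, which is either a bounded open interval $(\ell_e,h_e)$ or a single point.
In the second case $e$ is \defi{trivial}.
A \defi{realization} is a vector $w\in\prod_{e\in E}I_e$, and a feasible set is \defi{$w$-optimal} if it minimizes $w(S)=\sum_{e\in S}w_e$.

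One realization $w$ is the true one, and querying $e$ reveals $w_e$.
A set $Q\subseteq E$ is a \defi{certificate} for $w$ if some feasible set is optimal for all realizations that agree with $w$ on $Q$.
We call such a feasible set \defi{universally optimal} after querying $Q$.
An algorithm has to query a certificate and output a universally optimal set.
We write $\OPT$ for the smallest size of a certificate for $w$.
An algorithm is \defi{$\rho$-competitive} if it makes at most $\rho\cdot\OPT$ queries for every $w$, in expectation if it is randomized.%
\footnote{Open intervals are the standard assumption in competitive analysis. With closed intervals, ties at the endpoints force a ratio linear in $n$ already for selecting one cheapest element~\cite{GSS11}.}

\subsection{Queries in rounds}

This model of \defi{explorable uncertainty} goes back to Kahan~\cite{Kah91}, and most is known about its two extremes.
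With full adaptivity, the best deterministic ratio is $2$ for spanning trees~\cite{EHKMR08} and matroid bases~\cite{EHK16,MMS17}, and $2d$ for families of sets of size at most $d$~\cite{EHK16}.
With no adaptivity, the queried set must be a certificate for every realization.
Merino and Soto~\cite{MS19} found the cheapest such \defi{admissible query} for matroids.
D\"urr, Merino, Soto, and Verschae~\cite{DMSV24} characterized it for every set selection problem by means of thresholds, and closed their paper by asking for the models in between.

An \defi{$r$-round algorithm} submits at most $r$ batches of queries, each chosen after seeing the answers to the earlier ones.
Mei{\ss}ner~\cite{Mei18} studied such algorithms for selection, sorting, and spanning trees.
Erlebach, Hoffmann, and de Lima~\cite{EHL23} instead bounded the size of a batch, and treated sorting, selection, and finding the minima of several sets.
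As they point out, the witness set technique~\cite{BHKR05} behind most adaptive algorithms does not parallelize by itself, because the next witness set depends on the answers to the last one.

To select one cheapest element, we can query by increasing lower limit, in batches that grow by a factor $n^{1/r}$.
This has ratio $\cO(n^{1/r})$, so even a second round saves a polynomial factor.
One might expect the same from every problem with a constant adaptive ratio.
We show that this is false.

\subsection{The edge length}

Let $P=\conv\{\chi_S\mid S\in\cF\}$.
Two feasible sets are \defi{neighbors} if their characteristic vectors span an edge of $P$.
The \defi{edge length} of $\cF$ is the maximum of $|S\triangle T|$ over all neighbors $S,T$.

The edge length is at most $2$ for matroids and delta-matroids, and at most $2d$ for sets of size at most $d$.
Neighboring matchings differ in one path or cycle~\cite{Chv75}, so it is bounded for matchings in graphs without long paths.
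For the $0/1$ solutions of $q$ linear equations with integer coefficients in $[-a,a]$, it is at most $(2qa+1)^q$~\cite{EHuK18}.
Edges enter our problem through thresholds: when one weight crosses its threshold, the optimum moves along an edge of $P$~\cite[Lemma~1]{DMSV24}.

\subsection{Our contribution}

Let $\rho(n,L,r)$ be the best competitive ratio that deterministic $r$-round algorithms can guarantee on instances with at most $n$ elements and edge length at most $L$.
Our main result (Theorem~\ref{thm:main}) is that there are absolute constants $C$ and $L_0$ such that
\begin{equation}\label{eq:main}
\max\left\{L,\ \frac{n\exp(-Cr/L)}{(L\ln n)^{C}}\right\}\ \le\ \rho(n,L,r)\ \le\ \max\bigl\{L,\ 9n\exp(-r/L)\bigr\}
\end{equation}
for all $n\ge L\ge L_0$ and $r\ge1$.
On average, a round is thus worth only a factor $1+\Theta(1/L)$.

The upper bound comes from a single algorithm, which works for every $L\geq 2$.
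\begin{itemize}
\item It is $L$-competitive and uses at most $\lceil L\ln(\OPT+1)\rceil+L$ rounds.
It runs in polynomial time whenever the problem without uncertainty can be solved in polynomial time (see Theorem~\ref{thm:upper}).
No family of edge length $L$ admits a better deterministic ratio, whatever the number of rounds (see Observation~\ref{obs:edge}).
\item With query costs $c_e\ge1$, it is $(L+\varepsilon)$-competitive in $\cO(\frac L\varepsilon\log\frac{L\cdot\OPT}{\varepsilon})$ rounds (see Theorem~\ref{thm:costs}).
It also gives a bound for every set selection problem in the model of~\cite{EHL23} (see Corollary~\ref{cor:rounds}).
\end{itemize}

The lower bound holds for randomized algorithms, and shows that saving more than a constant factor in the rounds destroys almost all of this guarantee (see Corollary~\ref{cor:threshold}).
\begin{itemize}
\item For $L_0\le L\le n^{o(1)}$, the optimal ratio $L$ is reached with $\lceil L\ln n\rceil$ rounds, while the ratio is $n^{1-o(1)}$ with $o(L\log n)$ rounds.
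\item If $\OPT\le k$, then $Lk$ queries suffice with $\cO(L\log k)$ rounds, while $2^{k^{1-o(1)}}$ queries can be necessary with $o(L\log k)$ rounds.
\end{itemize}
The lower bound is a worst case over families, and our constant $L_0$ is large.
In particular, it makes no claim about matroids.

\subsection{Further related work}

\mbox{}

\textbf{Other questions in explorable uncertainty.}
Randomization improves the ratio for matroids~\cite{MMS17,Gha26}, and Diwan et al.~\cite{DHMS26} compute their cheapest certificates.
Megow and Schl\"oter~\cite{MS23} study set selection with stochastic weights.
Maehara and Yamaguchi~\cite{MY20} choose batches of queries from an optimistic linear program, to approximate stochastic packing problems.
We also solve one linear program per round, though a different one.
The counters of our algorithm are in the spirit of the budgets of~\cite{EHL23} and the water-filling of~\cite{MMS17}.

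\textbf{Round hierarchies.}
Pointer chasing is the classical source of lower bounds on rounds~\cite{PS82,NW93,CG18}, and the probabilistic part of our lower bound is the standard argument for it.
The new part is to express it as linear optimization over a polytope with short edges.
To bound the edges we use sign-compatible decompositions, an idea due to Graver~\cite{Gra75}.

\section{Preliminaries}
\label{sec:prelim}

In Sections~\ref{sec:prelim} and~\ref{sec:upper}, the integer $L\ge2$ is an upper bound on the edge length of $\cF$.

Given $S^*\in\cF$, replace every feasible set $S$ by $S\triangle S^*$, and negate the weights and intervals of the elements of $S^*$.
This \defi{reflection} shifts the weights of all feasible sets by the same amount.
It preserves neighbors, the edge length, and certificates, and it turns $S^*$ into the empty set.

We start with the limit of full adaptivity.
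The proof places the known lower bound for comparing two sums~\cite{EHK16} on an edge of $P$.

\begin{observation}\label{obs:edge}
If $\cF$ has edge length exactly $L$, then there are intervals for which every deterministic algorithm has ratio at least $L$, and every randomized algorithm has ratio at least $(L+1)/2$.
\end{observation}
\begin{proof}
After a reflection, $\emptyset$ has a neighbor $S$ of size $L$.
Choose $u\in\RR^E$ for which these are the only optimal sets.
Let $I_e=(u_e-\delta,u_e+2L\delta)$ for $e\in S$ and $I_e=\{u_e\}$ otherwise, with $\delta>0$ so small that no third set is ever optimal.
Let $w$ equal $u$, except that $w_f=u_f+L\delta$ for one hidden $f\in S$.
A set is a certificate if and only if it contains $f$.
Finding $f$ takes $L$ queries in the worst case, and $(L+1)/2$ on average if $f$ is uniform.
\end{proof}

Next, we need a version of \cite[Lemma~1]{DMSV24} in which one end of the edge is prescribed.

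\begin{lemma}\label{lem:raise}
Let $S$ be $u$-optimal, and obtain $u'$ from $u$ by increasing $u_e$.
Then $S$ is $u'$-optimal, or it has a $u'$-optimal neighbor $S'$ with $e\in S\setminus S'$.
\end{lemma}
\begin{proof}
Suppose that $S$ is not $u'$-optimal, so that $e\in S$.
Increase the weight of $e$ to the last value at which $S$ is optimal, which is the threshold of $e$.
The optimal face of $P$ now contains $S$ and a set that avoids $e$.
As $S$ does not minimize $x_e$ over this face, it has a neighbor $S'$ in the face with $e\notin S'$.
The set $S'$ stays optimal when the weight of $e$ grows further.
\end{proof}

Until the end of Section~\ref{sec:upper}, we fix the true realization $w$ and a certificate $Q$ for it without trivial elements.
By reflection, \emph{we assume in all proofs that $\emptyset$ is universally optimal after querying $Q$}.
We write $U$ for the set of non-trivial elements that the algorithm has not yet queried.

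\begin{lemma}\label{lem:proximity}
Let $u$ be a realization that agrees with $w$ outside $U$, and let $S$ be $u$-optimal.
Then $|S\cap U|\le L|A|$, where $A=\{e\in S\cap U\cap Q\mid u_e\le w_e\}$.
\end{lemma}
\begin{proof}
The feasible subsets of $S$ form a face of $P$, so their edge length is at most $L$.
Increase $u_e$ to $w_e$ for one $e\in A$ at a time.
Starting from $S$, use Lemma~\ref{lem:raise} to maintain a set that is optimal within this face.
Let $Z_e$ be the set of elements that change in the step for $e$, or $\{e\}$ if none do.
Then $e\in Z_e$ and $|Z_e|\le L$.
Let $v$ and $T$ be the final weights and the final set.
The sets $Z_e$ cover both $A$ and $S\setminus T$, so it suffices to show that $T\cap U\subseteq A$.

Suppose that $f\in(T\cap U)\setminus A$.
We have $v(T)\le v(\emptyset)=0$, and $v_e\ge w_e$ for all $e\in T\cap Q$.
Reset the weights on $Q$ to those of $w$.
If $f\in Q$, this strictly decreases the weight of $f$.
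If $f\notin Q$, decrease its weight slightly within its open interval.
In both cases we obtain a realization that agrees with $w$ on $Q$ and gives $T$ negative weight.
This contradicts the universal optimality of $\emptyset$.
\end{proof}

\section{The optimal ratio in few rounds}
\label{sec:upper}

In each round our algorithm computes a fractional solution.
It queries an element once these solutions have both included it and excluded it to a sufficient extent.

\subsection{Balanced points}

For small $\delta>0$, let $B_\delta$ be the set of vectors $u$ with $u_e\in[\ell_e+\delta,h_e-\delta]$ for $e\in U$, and $u_e=w_e$ otherwise.
A point $x\in P$ is \defi{balanced} for the \defi{targets} $b\in\RR^U$ if, for all sufficiently small $\delta>0$, there is $u\in B_\delta$ such that $x$ minimizes $u\cdot x$ over $P$ and, for all $e\in U$,
\begin{equation}\label{eq:balanced}
x_e<b_e\ \Rightarrow\ u_e=\ell_e+\delta,\qquad\qquad x_e>b_e\ \Rightarrow\ u_e=h_e-\delta .
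\end{equation}

\begin{lemma}\label{lem:balanced}
There is a balanced point for every $b\in\RR^U$.
\end{lemma}
\begin{proof}
Set $b_e=0$ outside $U$, and let $\Phi_\delta(x)=\max_{u\in B_\delta}u\cdot(x-b)$.
By the minimax theorem, every minimizer $x$ of $\Phi_\delta$ over $P$ is part of a saddle point $(x,u)$, and this $u$ has the required properties.
The hyperplanes $x_e=b_e$ cut $P$ into cells on which $\Phi_\delta$ is affine, so the minimum is attained at a vertex of a cell.
There are finitely many such vertices, they do not depend on $\delta$, and the value at each is affine in $\delta$.
Hence one of them is a minimizer for all small $\delta$.
\end{proof}

Given a balanced point $x$, we say that $e$ is \defi{charged} if $e\in U\cap Q$ and $x_e\le b_e$.

\begin{lemma}\label{lem:charge}
Every balanced point satisfies $\sum_{e\in U}x_e\le L\sum_{e\text{ charged}}x_e$.
\end{lemma}
\begin{proof}
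Take $u$ as in~\eqref{eq:balanced}, with $\delta$ so small that $w_e<h_e-\delta$ for all $e\in U$.
Then every $e\in U\cap Q$ with $u_e\le w_e$ is charged.
Write $x$ as a convex combination of $u$-optimal sets, and average Lemma~\ref{lem:proximity} over them.
\end{proof}

A round that uses the balanced point $x$ is \defi{closing} if $\sum_{e\text{ charged}}x_e<1$ and the round queries every $e\in U$ with $x_e\ge b_e$.

\begin{lemma}\label{lem:closing}
After $L$ closing rounds, the queried elements form a certificate.
\end{lemma}
\begin{proof}
Consider a closing round, with $u$ and the convex combination as in the previous proof.
Some set $S$ of the combination has no charged element, so $S\cap U=\emptyset$ by Lemma~\ref{lem:proximity}.
Thus $u(T)\ge u(S)=w(S)\ge0$ for all $T\in\cF$.

Let $T$ be a neighbor of $\emptyset$.
If the round queries no element of $T$, then $u_e=\ell_e+\delta$ on $T\cap U$.
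Letting $\delta\to0$ gives $\ell(T\cap U)+w(T\setminus U)\ge0$, so $T$ has non-negative weight in every realization that is still possible.
If instead each of the $L$ closing rounds queries an element of $T$, then all of $T$ has been queried, and its weight is $w(T)\ge0$.
In the end, no remaining realization makes a neighbor of $\emptyset$ better than $\emptyset$, so $\emptyset$ is universally optimal.
\end{proof}

\subsection{The algorithm}

We state the algorithm with query costs $c_e$, which are all $1$ until Subsection~\ref{ss:costs}.
It uses step sizes $\eta_1,\eta_2,\ldots>0$, and we write $M_t=\eta_1+\dots+\eta_t$.

\begin{algo}{Balanced queries}\label{alg:main}
Set $\cin_e=\cout_e=0$ for every non-trivial $e$.
For $t=1,2,\ldots$ do the following.
\begin{enumerate}[leftmargin=8mm,itemsep=2pt]
\item If there is a universally optimal set, \emph{return} it.
\item For $e\in U$, set
$b_e\gets\dfrac{c_e-\cin_e}{\eta_t}$ if $\cin_e<\cout_e$, and
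$b_e\gets1-\dfrac{c_e-\cout_e}{\eta_t}$ if $\cin_e>\cout_e$.
In case of a tie, use either rule.
\item Compute a balanced point $x$ for $b$.
\item For $e\in U$, add $\eta_tx_e$ to $\cin_e$ and $\eta_t(1-x_e)$ to $\cout_e$.
\item \emph{Query} all $e\in U$ with $\min\{\cin_e,\cout_e\}\ge c_e$.
\end{enumerate}
\end{algo}

Reflecting an element exchanges its two counters and replaces $x_e$ and $b_e$ by $1-x_e$ and $1-b_e$.
Runs of the algorithm are mapped to runs, so our assumption on $\emptyset$ loses no generality.

The \defi{charge} of $e$ is the sum of $\eta_tx_e$ over the rounds so far in which $e$ was charged.
Its \defi{surplus} $\sur_e$ is $\cin_e$ minus $L$ times its charge.
By Lemma~\ref{lem:charge}, after every round
\begin{equation}\label{eq:surplus}
\sum_{e\text{ non-trivial}}\sur_e\le0 .
\end{equation}
For $e\notin Q$ we have $\sur_e=\cin_e\geq 0$, and this is at least $c_e$ once $e$ is queried.
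The targets are chosen so that the following holds.
\begin{itemize}
\item[($*$)] If $e$ is charged under the first rule, the round ends with $\cin_e\le c_e$.
If $e$ is charged under the second rule, the round ends with $\cout_e\ge c_e$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $g=L/(L-1)$, $\eta_1=2$, and $\eta_t=g^{t-1}$ for $t\ge2$.
With unit costs, Algorithm~\ref{alg:main} makes at most $L\cdot\OPT$ queries in at most $\lceil L\ln(\OPT+1)\rceil+L$ rounds.
For rational data and $L\le n$, it runs in polynomial time given an oracle for linear optimization over $\cF$.
\end{theorem}
\begin{proof}
Let $|Q|=\OPT=k$.
If $k=0$ the algorithm stops at once, so let $k\ge1$.
Summing the step sizes gives
\begin{equation}\label{eq:mass}
M_t-1=(L-1)(g^t-1)=(L-1)(\eta_{t+1}-1)\qquad\text{for }t\ge1 .
\end{equation}

\emph{Queries.}
We claim that $\sur_e\ge1-L$ for all $e\in Q$ after every round.
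In round~1 both rules give $b_e=1/2$.
We distinguish two cases according to the state after that round.
\begin{itemize}
\item \textbf{Case 1:} $\cin_e\le1\le\cout_e$.
As long as $e$ stays unqueried we have $\cin_e<1$, so the first rule applies.
By~($*$), the charge of $e$ is at most $\min\{1,\cin_e\}$, and the claim follows.
\item \textbf{Case 2:} $\cout_e<1<\cin_e$.
Then $e$ was not charged in round~1, and the second rule applies from then on.
If $e$ is charged in a round $t\ge2$, it is queried in that round by~($*$).
Before that round $\cin_e=M_{t-1}-\cout_e>M_{t-1}-1$.
Hence, by~\eqref{eq:mass},
\[\sur_e>M_{t-1}-1-(L-1)\eta_t=1-L.\]
\end{itemize}
By~\eqref{eq:surplus}, at most $(L-1)k$ elements outside $Q$ are queried, and so at most $Lk$ in total.

\emph{Rounds.}
Suppose that after round $t$ some unqueried $e$ has $\cout_e<1$.
As in Case~2, it has never been charged, so $\sur_e>M_t-1=(L-1)(g^t-1)$.
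The other surpluses sum to at least $-(L-1)k$, and~\eqref{eq:surplus} gives $g^t<k+1$.

Let $t_0=\lceil L\ln(k+1)\rceil$.
As $\ln g\ge1/L$, we have $g^{t_0}\ge k+1$.
Thus every round $t>t_0$ starts with $\cin_e<1\le\cout_e$ for all $e\in U$.
In such a round $b_e\le1/\eta_t\le1/(k+1)$, at most $k$ elements are charged, and every $e\in U$ with $x_e\ge b_e$ is queried.
So the round is closing, and Lemma~\ref{lem:closing} gives the bound $t_0+L$.

\emph{Running time.}
If a universally optimal set exists, then any optimum $S$ for the midpoints of the current intervals agrees with it on $U$, and is universally optimal too.
For Step~1 it is therefore enough to test $S$ with the upper limits on $S$ and the lower limits elsewhere.
Step~3 minimizes $\Phi_\delta$ for a small enough $\delta$ of polynomial encoding length.
This is a linear program over $P$ with one extra variable for each $|x_e-b_e|$, which we solve by the equivalence of optimization and separation~\cite{GLS88}.
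A vertex solution has a common denominator equal to that of $b$ times an integer of length polynomial in $n$.
So encoding lengths grow only by an additive polynomial per round.
\end{proof}

\begin{corollary}\label{cor:rounds}
\mbox{}
\begin{enumerate}[label=(\alph*)]
\item For all $r\ge1$, we have $\rho(n,L,r)\le\max\{L,\,9n\exp(-r/L)\}$.
\item If a round may contain at most $p$ queries, then $(1+\varepsilon)L\cdot\OPT/p+L\ln(p/\varepsilon)+L+1$ rounds suffice, for every $\varepsilon\in(0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), run $r-1$ rounds of Algorithm~\ref{alg:main}.
If it has not found a certificate, query all remaining elements.
In that case $\OPT\ge1$ and $r<L\ln(\OPT+1)+L+1$.
Hence $2\,\OPT>\exp(r/L-3/2)$, and the ratio is at most $n/\OPT<9n\exp(-r/L)$.

For (b), split each round into batches of size $p$ and at most one smaller batch.
Then use $\ln(\OPT+1)\le\varepsilon\,\OPT/p+\ln(p/\varepsilon)$.
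\end{proof}

\subsection{Query costs}
\label{ss:costs}

Now let the costs be positive and scaled so that $c_e\ge1$.
Here $\OPT$ is the minimum cost of a certificate, which we may assume to be non-zero.

\begin{theorem}\label{thm:costs}
Let $\varepsilon\in(0,1]$, $\eta_1=2$, and $\eta_t=\frac{\varepsilon}{2L}M_{t-1}$ for $t\ge2$.
Then Algorithm~\ref{alg:main} pays at most $(L+\varepsilon)\OPT$ and uses $\cO(\frac L\varepsilon\log\frac{L\cdot\OPT}\varepsilon)$ rounds.
\end{theorem}
\begin{proof}
Let $c(Q)=\OPT$ and $e\in Q$.
If every round in which $e$ is charged ends with $\cin_e\le c_e$, then its charge is at most $\min\{c_e,\cin_e\}$, and $\sur_e\ge-(L-1)c_e$.

Otherwise, let $t$ be the first round in which this fails.
By~($*$), the second rule was used, and $e$ is queried in round $t$.
Also $t\ge2$, since $M_t>2c_e\ge M_1$.
Let $a$ be the value of $\cin_e$ before round $t$.
As the second rule was used, $a\ge M_{t-1}/2$, so $\eta_t\le\varepsilon a/L$.
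Thus
\[\sur_e\ge a-L\min\{a,c_e\}-(L-1)\eta_t\ge(1-\varepsilon)a-L\min\{a,c_e\}\ge-(L-1+\varepsilon)c_e .\]
By~\eqref{eq:surplus}, the queries outside $Q$ cost at most $(L-1+\varepsilon)\OPT$.

The charge of an unqueried $e\in Q$ is at most $c_e$, and every $f\in Q$ has $\sur_f\ge-Lc_f$.
So~\eqref{eq:surplus} gives $\cin_e\le L\cdot\OPT$ for every unqueried $e$.
Consider a round $t$ with $M_{t-1}>2L\cdot\OPT/\varepsilon$.
Both before and after it, all unqueried elements have $\cin_e<\cout_e$.
Hence the first rule is used, and every $e\in U$ with $x_e\ge b_e$ is queried.
Moreover $\sum_{e\text{ charged}}x_e\le c(Q)/\eta_t<1$.
So the round is closing, and we conclude by Lemma~\ref{lem:closing}.
\end{proof}

\section{Pointer chasing with short edges}
\label{sec:lower}

We now build instances in which the weights of one block of elements point to the next block that matters.
In a direct encoding, changing the first pointer switches all later blocks at once, and this creates a long edge.
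We must instead let a solution abandon a chain of blocks a few elements at a time.

To this end, we arrange $sR$ pointers in $s$ stages of $R$ levels each, and let the stages shrink geometrically.
Inside a stage, a deviation from the chain relaxes the requirement on each later level, which costs a factor $R$ in the edge length.
Between stages, a deviation relaxes the requirement on the later stages only \emph{in total}.
This is what makes the edge length independent of $s$.

\subsection{The construction}

Fix integers $R,s\ge1$ and $N\ge2$.
Let $\kappa=2C_1R$, where $C_1$ is the absolute integer constant of Lemma~\ref{lem:edges}.
Fix an integer $\Delta\ge2\kappa+s+2\log_2N$.
For a \defi{stage} $i\in[s]$ and a \defi{level} $t\in[R]$, put
\[\Delta_i=100^{s-i}\Delta,\qquad m_i=R\Delta_i,\qquad \mu_{i,t}=2m_i-(t-1)\Delta_i .\]
Note that $\kappa\le\Delta_i/2\le m_i/2$ and $\kappa+s\le m_s$.

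For each $i$ and $t$ we choose \defi{codewords} $W_{i,t}(v)\subseteq[100Rm_i]$, for $v\in[N]$, such that
\begin{equation}\label{eq:code}
|W_{i,t}(v)|=\mu_{i,t},\qquad |W_{i,t}(v)\cap W_{i,t}(v')|\le\Delta_i/2\quad\text{for }v\ne v' .
\end{equation}
To see that they exist, let each codeword pick a uniform point from each of $\mu_{i,t}$ disjoint groups of size $50R$.
Two codewords share at least $a=\lceil\Delta_i/2\rceil$ points with probability at most $\binom{\mu_{i,t}}{a}(50R)^{-a}\le4^{-a}\le N^{-2}$, and a union bound applies.

The ground set $E$ is the disjoint union of the following blocks.
\begin{itemize}
\item For $i\in[s]$ and $v\in[N]$, the \defi{flag block} $(i,v)$ consists of $8m_i$ elements called \defi{flags}.
\item For $i\in[s]$, $t\in[R]$, and $v\in[N]$, the \defi{data block} $(i,t,v)$ is a copy of $[100Rm_i]$.
\end{itemize}
Let $X\subseteq E$.
We write $f_i(v)$ for the number of its flags in block $(i,v)$, and $\tot_i=\sum_vf_i(v)$.
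We write $X_{i,t}(v)\subseteq[100Rm_i]$ for its part in the data block $(i,t,v)$.

A \defi{route} is a sequence $(v_0,\dots,v_t)$ over $[N]$ with $0\le t\le R$.
Its \defi{pressure} in stage $i$ is
\[\Pi_i(v_0,\dots,v_t)=f_i(v_0)-6m_i-t\Delta_i-2\sum_{a=1}^t\bigl|X_{i,a}(v_{a-1})\setminus W_{i,a}(v_a)\bigr| .\]
A \defi{$j$-itinerary} is a sequence $\pi=(v_0,\dots,v_{jR})$ over $[N]$ with $v_0=1$.
Its route in a stage $i\le j$ is $(v_{(i-1)R},\dots,v_{iR})$, and we let $\wrong_i$ be the value of the sum over $a$ above for this route.
For a stage $i\le j+1$, we define the \defi{deficit} and the number of \defi{side flags} by
\[\df_i=8m_i-f_i(v_{(i-1)R}),\qquad \side_i=\tot_i-f_i(v_{(i-1)R}).\]
These three quantities are non-negative and depend on $X$ and $\pi$.
We have $\tot_i-8m_i=\side_i-\df_i$, and the route of $\pi$ in stage $i\le j$ has pressure
\begin{equation}\label{eq:pressure}
m_i-(\df_i+2\,\wrong_i).
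\end{equation}
Finally, let $\tau=\sum_{i=1}^s(\tot_i-8m_i)$ and, for $j<s$,
\[G(\pi)=\tau+2\sum_{i\le j}(\df_i+\wrong_i)-2\sum_{i\le j+1}\lceil\side_i/2\rceil .\]

The family $\cF$ consists of the sets $X\subseteq E$ that satisfy the following constraints.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\tot_i\le10m_i$ for every stage $i$.
\item\label{F2} $|X_{i,t+1}(v_t)|\ge\Pi_i(v_0,\dots,v_t)$ for every stage $i$ and every route with $t<R$.
\item\label{F3} $G(\pi)\ge0$ for every $j$-itinerary $\pi$ with $0\le j<s$.
\end{enumerate}
The rounding in $G$ is used only to bound the edges.
Without it, $G(\pi)$ becomes
\begin{equation}\label{eq:Gbar}
\bar G(\pi)=\sum_{i\le j}(\df_i+2\,\wrong_i)-\df_{j+1}+\sum_{i>j+1}(\tot_i-8m_i),
\end{equation}
and we have $\bar G(\pi)-s\le G(\pi)\le\bar G(\pi)$.

It remains to give the intervals.
Let $\lambda_j=8^{-j-1}$.
The flags of stage $i$ are trivial, with weight $\lambda_{i-1}/2+\sum_{j=0}^{i-2}\lambda_j$.
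Every data element has the interval $(0,2)$.

\subsection{Planted realizations}

Let $\pi^*=(v_0^*,\dots,v^*_{sR})$ be an $s$-itinerary.
Give level $t$ of stage $i$ the \defi{index} $q=(i-1)R+t$.
The \defi{true blocks} are the flag blocks $(i,v^*_{(i-1)R})$ and the data blocks $(i,t,v^*_{q-1})$.
Let $X^*$ consist of all flags of the true flag blocks, together with the codeword $W_{i,t}(v_q^*)$ in each true data block $(i,t,v^*_{q-1})$.

The \defi{planted realization} of $\pi^*$ gives weight $\zeta=\lambda_s/R$ to the data elements of $X^*$, and weight $1$ to all other data elements.
Let $k=100R^2\sum_im_i$ be the total size of the true data blocks.
Then
\begin{equation}\label{eq:size}
k\le102R^3\,100^{s-1}\Delta\qquad\text{and}\qquad|E|\le2Nk .
\end{equation}

\begin{lemma}\label{lem:planted}
The set $X^*$ is the unique optimum for every realization that agrees with the planted one on the true data blocks.
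In particular, the planted realization has $\OPT\le k$.
\end{lemma}
\begin{proof}
We first check that $X^*\in\cF$.
Constraint~\ref{F1} is clear.
For the prefixes of the route of $\pi^*$ in stage $i$, constraint~\ref{F2} holds with equality.
Every other route has negative pressure in stage $i$.
This is immediate if its first entry differs from that of the route of $\pi^*$.
If it first differs in position $t\ge1$, then by~\eqref{eq:code} its pressure is at most $\mu_{i,t}-\Delta_i-2(\mu_{i,t}-\Delta_i/2)<0$.

The prefixes of $\pi^*$ have $G=0$.
Any other $j$-itinerary has a route of negative pressure in some stage $i\le j$.
By~\eqref{eq:pressure} and~\eqref{eq:Gbar}, it has $\bar G\ge m_i-8m_{j+1}\ge m_s\ge s$.
So~\ref{F3} holds as well.

Now let $X\in\cF$, let $u$ be a realization as in the statement, and measure $\df_i$, $\side_i$, and $\wrong_i$ for $X$ along $\pi^*$.
By~\ref{F2}, the set $X$ misses at most $\df_i+2\,\wrong_i$ elements of $X^*$ on each level of stage $i$.
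As all weights are positive,
\[u(X)-u(X^*)\ge\sum_{i=1}^s\Bigl[\Bigl(\frac{\lambda_{i-1}}2+\sum_{j=0}^{i-2}\lambda_j\Bigr)(\side_i-\df_i)+\wrong_i-\lambda_s(\df_i+2\,\wrong_i)\Bigr].\]
Let $\pi_j^*$ be the prefix of $\pi^*$ with $j$ stages.
By~\ref{F3} and~\eqref{eq:Gbar},
\[0\le\sum_{j=0}^{s-1}\lambda_j\bar G(\pi^*_j)=\sum_{i=1}^s\Bigl[\sum_{j=i}^{s-1}\lambda_j(\df_i+2\,\wrong_i)-\lambda_{i-1}\df_i+\sum_{j=0}^{i-2}\lambda_j(\side_i-\df_i)\Bigr].\]
Subtracting this and using $\sum_{j=i}^s\lambda_j\le\lambda_{i-1}/7$, we obtain
\[u(X)-u(X^*)\ge\sum_{i=1}^s\Bigl[\frac{\lambda_{i-1}}2(\side_i+\df_i)+\wrong_i-\frac{\lambda_{i-1}}7(\df_i+2\,\wrong_i)\Bigr].\]
The right side is positive unless all $\df_i$, $\side_i$, and $\wrong_i$ vanish.
If they do, then $X\supseteq X^*$, and so either $X=X^*$ or $u(X)>u(X^*)$.
\end{proof}

\begin{lemma}\label{lem:chase}
Every randomized algorithm with $r<sR$ rounds makes at least $N/6$ queries in expectation on some planted realization.
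\end{lemma}
\begin{proof}
Choose $v_1^*,\dots,v^*_{sR}$ independently and uniformly, and fix the coins of the algorithm.
Let $B=\lfloor N/2\rfloor-1$.
Consider a simulated run in which, in round $a$, the data queries of index at most $a$ are answered truthfully, and all other data queries are answered with $1$.
We abort the simulation before a round that would bring it above $B$ queries, or if the algorithm is undefined on the answers so far.

The simulated queries of round $a$ depend only on $v^*_1,\dots,v^*_{a-1}$.
Such a query can get a false answer only if it has an index $q>a$ and lies in the block selected by $v^*_{q-1}$.
This has probability at most $1/N$.
So the simulation contains a false answer with probability at most $B/N$.
Its output is independent of $v^*_{sR}$, which is determined by $X^*$.
So it outputs $X^*$ with probability at most $1/N$.

The real run always outputs $X^*$, by Lemma~\ref{lem:planted}.
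If it makes at most $B$ queries and the simulation has no false answer, the two runs coincide.
Thus the real run makes at most $B$ queries with probability at most $(B+1)/N\le1/2$.
Its expected number of queries is at least $(B+1)/2\ge N/6$, and the lemma follows by averaging.
\end{proof}

\subsection{Critical constraints}

Fix $X\in\cF$.
A constraint is \defi{critical} if its slack at $X$ is less than $\kappa$, and an itinerary is critical if its constraint~\ref{F3} is.
A route is \defi{live} in a stage if its pressure there exceeds $-\kappa$.
Prefixes of live routes are live, and the route of a critical constraint~\ref{F2} is live.
We show that, although $\cF$ has exponentially many constraints, the critical ones are few and nested.

\begin{lemma}\label{lem:live}
In each stage there is at most one live route of each length.
\end{lemma}
\begin{proof}
If $(v_0)$ is live in stage $i$, then $f_i(v_0)>6m_i-\kappa>5m_i$.
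By~\ref{F1} there is at most one such $v_0$.
Now let $(v_0,\dots,v_{t-1},v)$ be live, and let $S=X_{i,t}(v_{t-1})$.
By~\ref{F2},
\[-\kappa<\Pi_i(v_0,\dots,v_{t-1},v)\le|S|-\Delta_i-2|S\setminus W_{i,t}(v)| .\]
If this also holds for $v'$, then adding the two inequalities gives
\[|S\cap W_{i,t}(v)\cap W_{i,t}(v')|>\Delta_i-\kappa\ge\Delta_i/2.\]
Hence $v=v'$ by~\eqref{eq:code}, and the lemma follows by induction on $t$.
\end{proof}

If there are critical itineraries, let $j_0$ and $j_1$ be their smallest and largest numbers of stages.
A stage $i$ is a \defi{middle stage} if $j_0+2\le i\le j_1$.

\begin{lemma}\label{lem:critical}
All routes of a critical itinerary are live, so all critical itineraries are prefixes of a single one.
Moreover, constraint~\ref{F1} is not critical in any middle stage.
\end{lemma}
\begin{proof}
A critical $j$-itinerary has $\bar G<\kappa+s\le m_s$.
If $j\ge1$, then~\eqref{eq:Gbar} gives
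\begin{equation}\label{eq:small}
\sum_{i\le j}(\df_i+2\,\wrong_i)<m_s+8\sum_{i>j}m_i<10m_{j+1}=m_j/10 .
\end{equation}
By~\eqref{eq:pressure} its routes are live, and by Lemma~\ref{lem:live} they are determined by $X$.

Let $\pi_j$ be the prefix with $j$ stages of the longest critical itinerary.
We have
\[\bar G(\pi_j)-\bar G(\pi_{j-1})=2(\df_j+\wrong_j)-\side_{j+1}.\]
Suppose that there is a middle stage, and sum this over $j_0<j\le j_1$.
Using $\bar G(\pi_{j_0})<m_s$, $\bar G(\pi_{j_1})\ge0$, \eqref{eq:small}, and $j_1<s$, we get
\[\sum_{i=j_0+2}^{j_1+1}\side_i<m_s+m_{j_1}/5<m_{j_1}.\]
So a middle stage has $\tot_i\le8m_i+\side_i<9m_i\le10m_i-\kappa$.
\end{proof}

\subsection{The edges are short}

Given $X,Y\in\cF$, we want to cut $X\triangle Y$ into small parts, each of which can be applied to $X$ alone.
We begin with the tools.

An \defi{item} is an element of $X\triangle Y$, and applying it toggles that element.
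We also use auxiliary integer variables, each with one value at $X$ and one at $Y$.
If these values differ by $d$, the variable contributes $|d|$ further items, each of which moves it by one towards its value at $Y$.
A \defi{row} is an affine function, with integer coefficients, of the characteristic vector and the auxiliary variables.

A partition of the items \defi{respects} a row if the change that each part causes in the row is zero or has the sign of the total change from $X$ to $Y$.
In that case, applying a single part to $X$ leaves the row between its values at $X$ and at $Y$.
Merging parts preserves respect.

To \defi{group} a partition by a list of rows, represent each part by the vector of its changes.
For each row with total change $d$, add $|d|$ \defi{dummy} vectors, which change only this row, by $-\operatorname{sign}(d)$.
All vectors now sum to zero.
Split them into minimal zero-sum subfamilies, merge the parts in each subfamily, and discard the dummies.
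The new partition respects the listed rows, and parts that change none of them are left alone.

\begin{lemma}\label{lem:zerosum}
Consider a minimal non-empty family of integer vectors in $\RR^q$ with sum zero.
\begin{enumerate}[label=(\alph*)]
\item If all entries lie in $[-a,a]$, then its size is bounded by a function of $a$ and $q$.
\item If every vector has one or two non-zero entries, all equal to $\pm1$, then its size is at most $2q+1$.
Moreover, at most two of its vectors have only one non-zero entry.
\end{enumerate}
\end{lemma}
\begin{proof}
Both facts are standard.
For (a), the multiplicity vectors of such families form an antichain in $\mathbb N^{(2a+1)^q}$, which is finite by Dickson's lemma.

For (b), pair the entries $+1$ with the entries $-1$ in each coordinate.
These pairs link the vectors into paths and cycles, each with sum zero.
By minimality there is only one of them, and the vectors with one non-zero entry are its ends, if any.
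Traverse it.
If three links belong to one coordinate, then two of them are traversed in the same order of signs.
The vectors between these two links then form a proper subfamily with sum zero.
So there are at most $2q$ links.
\end{proof}

\begin{lemma}\label{lem:edges}
There is an absolute constant $C_1$ such that $\cF$ has edge length at most $C_1R$.
\end{lemma}
\begin{proof}
Let $X,Y\in\cF$.
We construct a partition of $X\triangle Y$ into sets $Z$ of size at most $C_1R$, such that each $X\triangle Z$ satisfies all constraints that are critical at $X$.
No size bound below depends on $\kappa$, so the choice $\kappa=2C_1R$ is not circular.

Such a partition proves the lemma.
Toggling one element changes any slack by at most $2$.
Hence $X\triangle Z$ also satisfies the non-critical constraints, and belongs to $\cF$.
Now suppose that $X$ and $Y$ are neighbors, and choose $u$ for which they are the only optimal sets.
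The numbers $u(X\triangle Z)-u(X)$ are non-negative and sum to $u(Y)-u(X)=0$.
So $X\triangle Z=Y$ for a non-empty part $Z$, and $|X\triangle Y|\le C_1R$.

We start from the partition into singletons and coarsen it in four steps.
Items of a new auxiliary variable enter as singletons.

\medskip\noindent\textbf{Step 1: the constraints~\ref{F2}.}
Consider a stage $i$ that has a live route; other stages have no critical constraint~\ref{F2}.
Extend its longest live route arbitrarily to $(v_0,\dots,v_R)$.
Group by the rows
\[H_t=|X_{i,t+1}(v_t)|-\Pi_i(v_0,\dots,v_t)\quad(0\le t<R),\qquad H_R=-\Pi_i(v_0,\dots,v_R).\]
By Lemma~\ref{lem:live}, these include the slacks of all critical constraints~\ref{F2} of the stage.

To bound the new parts, pass to the coordinates $(H_0,H_1-H_0,\dots,H_R-H_{R-1})$, with unit vectors $\mathbf e_0,\dots,\mathbf e_R$.
Up to sign, the non-zero vectors of the grouping are
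\begin{itemize}
\item $\mathbf e_0$, for a flag of block $(i,v_0)$;
\item $\mathbf e_{t-1}-\mathbf e_t$, for an element of block $(i,t,v_{t-1})$ that lies in $W_{i,t}(v_t)$;
\item $\mathbf e_{t-1}+\mathbf e_t$, for any other element of that block;
\item $\mathbf e_t-\mathbf e_{t+1}$, for a dummy of $H_t$ with $t<R$, and $\mathbf e_R$, for a dummy of $H_R$.
\end{itemize}
By Lemma~\ref{lem:zerosum}(b), each part has at most $2R+3$ elements.
Also, its flags and its dummies of $H_R$ number at most two together.

If no itinerary is critical, group each stage by $\tot_i$.
By Lemma~\ref{lem:zerosum}(a), this finishes the construction.
Otherwise, let $\pi$ be the longest critical itinerary, and measure $\df_i$, $\side_i$, and $\wrong_i$ along $\pi$ from now on.
By Lemma~\ref{lem:critical}, in each stage $i\le j_1$ the route used above is that of $\pi$.
By~\eqref{eq:pressure}, we then have $2(\df_i+\wrong_i)=\df_i+H_R+m_i$.
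Therefore, for $i\le j_1$,
\begin{equation}\label{eq:unit}
\text{each part changes $\df_i+\wrong_i$ by at most one,}
\end{equation}
and the side flags of stage $i$ are still singletons.

\medskip\noindent\textbf{Step 2: the rounding and the constraints~\ref{F1}.}
For $i\le j_1+1$, introduce a variable $\sigma_i$ whose value at $X$ and at $Y$ is the respective value of $\lceil\side_i/2\rceil$.
Group by the row $2\sigma_i-\side_i$, for each $i$ separately.
Then, in each stage that is not a middle stage, group by $\tot_i$.
By Lemma~\ref{lem:critical}, this covers all critical constraints~\ref{F1}.
Each part still lies within one stage.
Parts of Step~1 have at most two flags, so by Lemma~\ref{lem:zerosum}(a) each new part is a union of $\cO(1)$ old ones.

In a middle stage we can say more.
The only parts that were merged are single side flags and single items of $\sigma_i$.
The minimal zero-sum families over $\{\pm1,\pm2\}$ are $\{1,-1\}$, $\{2,-2\}$, and $\pm\{2,-1,-1\}$.
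Together with~\eqref{eq:unit}, this shows that in a middle stage $i$,
\begin{equation}\label{eq:middle}
\text{each part changes at most one of $\sigma_i$ and $\df_i+\wrong_i$, and by at most one.}
\end{equation}

\medskip\noindent\textbf{Step 3: the constraints~\ref{F3} strictly between $j_0$ and $j_1$.}
For $j\le j_1$, let
\[K_j=\sum_{i\le j}(\df_i+\wrong_i)-\sum_{i\le j+1}\sigma_i .\]
The prefix $\pi_j$ satisfies $G(\pi_j)\ge\tau+2K_j$ whenever the integers $\sigma_i$ satisfy $2\sigma_i\ge\side_i$.
Equality holds at $X$ and at $Y$.
So it remains to ensure $\tau+2K_j\ge0$ for $j_0\le j\le j_1$.

If $j_1\le j_0+1$, skip this step.
Otherwise, introduce a variable $z$ whose value at $X$ and at $Y$ is the respective value of $\lfloor\tau/2\rfloor+K_{j_0+1}$.
Consider the rows
\[A_j=z+K_j-K_{j_0+1}=z+\sum_{i=j_0+2}^{j}(\df_i+\wrong_i-\sigma_{i+1})\qquad(j_0<j<j_1).\]
At $X$ and at $Y$ we have $A_j=\lfloor\tau/2\rfloor+K_j\ge0$, because $K_j$ is an integer.
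Only $z$ and middle stages occur in these rows.
By~\eqref{eq:middle}, a part that changes any of them adds the same value, $+1$ or $-1$, to all $A_j$ from some index on, and leaves the earlier ones unchanged.

Sort these parts by that index, and read their signs as the steps of a walk that starts at zero.
The total change of each $A_j$ is a position of this walk.
Merge each step towards zero with the most recent earlier step between the same two positions.
Between two merged steps, the walk is non-zero and has the sign of the first of them.
After an unmerged step, it is non-zero and has the sign of that step until the end.
So the new partition respects all rows $A_j$, and we merged at most two parts at a time.

\medskip\noindent\textbf{Step 4: the remaining rows.}
Group simultaneously by the rows
\[\tau+2K_{j_0},\qquad \tau+2K_{j_1},\qquad \tau+2K_{j_0+1}-2z,\]
omitting the last one if Step~3 was skipped.
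They are non-negative at $X$ and at $Y$.
Every current part consists of $\cO(1)$ parts of Step~1 and auxiliary items.
By~\eqref{eq:unit} and the bound of two flags, it changes these rows by $\cO(1)$.
So Lemma~\ref{lem:zerosum}(a) shows that the final parts have $\cO(R)$ elements.

\medskip
Apply any final part to $X$.
Steps~1 and~2 keep the critical constraints~\ref{F1} and~\ref{F2} satisfied, and keep $2\sigma_i\ge\side_i$.
Step~4 gives $\tau+2K_j\ge0$ for $j\in\{j_0,j_1\}$.
For $j_0<j<j_1$, Steps~3 and~4 give
\[\tau+2K_j=(\tau+2K_{j_0+1}-2z)+2A_j\ge0 .\]
Thus all critical constraints hold.
Deleting the auxiliary items yields the desired partition of $X\triangle Y$.
\end{proof}

\section{The tradeoff}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $L_0$ such that, for all $n\ge L\ge L_0$ and $r\ge1$,
\[\max\left\{L,\ \frac{n\exp(-Cr/L)}{(L\ln n)^{C}}\right\}\le\rho(n,L,r)\le\max\bigl\{L,\ 9n\exp(-r/L)\bigr\}.\]
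The same bounds hold for randomized algorithms, with $L/2$ as the first term of the lower bound.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:rounds}(a).
The first term of the lower bound is Observation~\ref{obs:edge} for $\cF=\{\emptyset,[L]\}$.

For the second term, let $L_0=\max\{9,C_1\}$ and choose
\[R=\lfloor L/C_1\rfloor\ge\frac L{2C_1},\qquad s=\lfloor r/R\rfloor+1,\qquad \Delta=2\kappa+s+\lceil2\log_2n\rceil .\]
These values determine $k$, and~\eqref{eq:size} gives $k\le(L\ln n)^{\cO(1)}\exp(\cO(r/L))$.
So it suffices to prove a lower bound of $n/(24k^2)$.
This is trivial if $n<4k$.
Otherwise, let $N=\lfloor n/(2k)\rfloor\ge\max\{2,n/(4k)\}$.
The instance of Section~\ref{sec:lower} has at most $n$ elements by~\eqref{eq:size}, and edge length at most $L$ by Lemma~\ref{lem:edges}.
Since $r<sR$, Lemmas~\ref{lem:planted} and~\ref{lem:chase} show that every randomized $r$-round algorithm has ratio at least $N/(6k)\ge n/(24k^2)$.
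\end{proof}

\begin{corollary}\label{cor:threshold}
For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $n$ be large and $L_0\le L\le n^\gamma$.
Then $\rho(n,L,r)=L$ for $r\ge L\ln n$.
For $r\le\gamma L\ln n$, even randomized algorithms have ratio at least $n^{1-\varepsilon}$.
\item For every $L\ge L_0$, there are arbitrarily large $k$ and instances of edge length at most $L$ on which every randomized algorithm with at most $\gamma L\ln k$ rounds makes at least $2^{k^{1-\varepsilon}}$ queries in expectation, for some realization with $\OPT\le k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} for any $\gamma\le\varepsilon/(3C)$.

For (b), take $R=\lfloor L/C_1\rfloor$, $\Delta=4\lceil100^{2s/\varepsilon}\rceil$, and $N=2^{\Delta/4}$.
These parameters are valid for all large $s$.
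By~\eqref{eq:size}, we have $k\le102R^3\Delta^{1+\varepsilon/2}$.
Hence $N/6\ge2^{k^{1-\varepsilon}}$ and $\ln k<20s/\varepsilon$ for large $s$.
If $\gamma\le\varepsilon/(40C_1)$, then $\gamma L\ln k<sR$, and Lemmas~\ref{lem:planted}, \ref{lem:chase}, and~\ref{lem:edges} apply.
\end{proof}

\section{Open Questions}

Our proof gives a large value of $L_0$.
What is the smallest edge length at which a constant number of rounds no longer gives a polynomial saving?
It would also be good to know whether the behavior in~\eqref{eq:main} occurs for a classical problem, as our hard families are built for this purpose.

We determined the exponent in~\eqref{eq:main} only up to a constant factor.
For large fixed $L$, are close to $L\ln n$ rounds necessary for a subpolynomial ratio?
Finally, with arbitrary query costs we lose an additive $\varepsilon$, and we do not know whether the ratio $L$ can be attained in $\cO(L\log(L\cdot\OPT))$ rounds.

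\end{document}
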